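# Durable belief updates: when rules alone can maintain integrity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief update repairs a knowledge base for the facts it currently holds. We ask when one set of definite clauses can satisfy the integrity constraints on every extensional database that is consistent with them. Constraints are range-restricted clauses without functors or constants whose head predicates are intensional. The asserted clauses may use auxiliary predicates. For guarded constraints with at most $k$ variables and arities at most $k$, we show that if any set of clauses does the job, even an infinite one, then so does a finite set of $k$-variable clauses, which can be constructed. Deciding whether such a set exists is 3NEXPTIME-complete, and 2NEXPTIME-complete for each fixed $k\ge2$. Without guards, infinite sets can succeed where all finite ones fail, and the existence of a finite set is $\Sigma^0_2$-complete.

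**Keywords.** Belief updating, integrity constraints, Datalog, program synthesis, guarded monotone SNP.

## 1. Introduction

De Raedt and Bruynooghe [9] proposed that a knowledge base which violates an integrity constraint may be repaired by asserting rules as well as facts. In their example session, a constraint says that every parent is a father or a mother, and the system satisfies it by learning a rule for `father`. The user then inserts one more `parent` fact. The same constraint is violated again, and the oracle must be consulted again.

This suggests a question. Can the rules be chosen once, so that no later change to the facts breaks the constraints, unless the facts themselves contradict them? We call such rules *durable*. For Horn constraints the answer is yes: assert the definite constraints as rules. When constraints have disjunctive heads, the rules must choose among the disjuncts, and each choice must survive every consistent addition of facts.

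We consider constraints without functors or constants and with intensional heads, and we allow the rules to use auxiliary predicates. For guarded constraints, which include those of the example above, we reduce the question to the satisfiability of one propositional formula. A satisfying assignment yields a finite set of durable rules. Unsatisfiability excludes even infinite sets. We determine the exact complexity of this test and show that no test exists once the guards are dropped.

Earlier work on guarded constraints concerns programs that detect inconsistency or compute certain answers [2, 3, 11, 15]. A durable program has to output a model. To our knowledge, the existence of such programs has not been studied.

Section 2 fixes the framework and Section 3 states the problem. Section 4 gives the algorithm. Section 5 proves its soundness and completeness and the lower bounds. Sections 6, 7 and 8 contain a discussion, related work and conclusions.

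## 2. A logical framework for permanent constraints

Every predicate has arity at least one and is either *extensional* or *intensional*. There are no functors and no equality. As in [9], constraints are written with $\rightarrow$ and rules with $\leftarrow$. A comma means "and" in a body and "or" in a head.

**Definition 2.1.** A *constraint* is a constant-free clause $B_1,\dots,B_n\rightarrow A_1,\dots,A_m$, with $n\ge1$ and $m\ge0$, in which every $A_i$ is intensional and every head variable occurs in the body. It is a *denial* if $m=0$. A *theory* is a finite set of constraints. Its *width* is the least $k$ that bounds both the arities of its predicates and the number of variables in each constraint.

**Definition 2.2.** A theory is *guarded* if, in every constraint, each head atom has all its variables in a single body atom.

The body atom may depend on the head atom. In particular, a theory whose intensional predicates are unary is guarded.

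**Definition 2.3.** A *database* is a finite set of ground extensional facts. A *model* of a theory $T$ is a finite set of elements, together with a set of facts about them, that satisfies $T$. A *homomorphism* from a database $D$ to a database or a model is a map on the constants of $D$ that sends every fact of $D$ to a fact.

Since constraints are universal sentences, an induced substructure of a model is a model.

**Definition 2.4.** A database $D$ is *admissible* for $T$ if $D\cup J$ is a model of $T$ for some set $J$ of intensional facts about the constants of $D$.

**Lemma 2.5.** *A database is admissible iff it has a homomorphism to a model.*

**Proof.** If $D\cup J$ is a model, take the identity. Conversely, let $h$ map $D$ to a model $M$, and let $J$ consist of the intensional facts whose images under $h$ hold in $M$. If the body of an instance of a constraint holds in $D\cup J$, its image holds in $M$. Hence the image of some head atom holds in $M$. That atom is intensional, so it is in $J$. □

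**Definition 2.6.** A *rule set* is a finite or infinite set $P$ of constant-free definite clauses in which every head variable occurs in the body. Each head predicate is intensional or *auxiliary*, that is, new. We write $P(D)$ for the least Herbrand model of $P\cup D$.

A finite rule set is a Datalog program. The rules of [9] must also be *linked*: each variable must be connected to a head variable through a chain of body atoms. All finite rule sets that we construct are linked.

## 3. Problem specification

**Definition 3.1.** A rule set $P$ is *durable* for $T$ if $P(D)$ satisfies $T$ for every admissible database $D$.

No rule set can satisfy $T$ on an inadmissible database, so this is the most one can ask. The *durable update problem* is the following.

- *Given:* a theory $T$.
- *Find:* a finite durable rule set for $T$, or report that none exists.

Existing rules over the same predicates that are to be kept can be included in $T$ as constraints. On admissible databases the least model of a durable $P$ is then closed under them, so adding them to $P$ changes nothing.

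**Example 3.2.** The session in [9] uses the constraints

```
parent(X,Y) → father(X,Y), mother(X,Y)
mother(X,Y), father(X,Y) →
```

The rule `father(X,Y) ← parent(X,Y)` is durable for them. Now add

```
male(X), parent(X,Y) → father(X,Y)
female(X), parent(X,Y) → mother(X,Y)
```

Admissibility is easy to test: no parent may be both male and female. Yet there is no durable rule set. From `parent(a,b)` alone it would have to derive `father(a,b)` or `mother(a,b)`, and one more fact can refute either choice.

**Example 3.3.** Let `a`, `b`, `c` be extensional, and consider

```
a(X) → s(X)       s(X) → p(X), q(X)      a(X), c(X) → p(X)
b(X) → s(X)       p(X), q(X) →           b(X), c(X) → q(X)
a(X), b(X) →
```

The rules deriving `s` and `p` from `a`, and `s` and `q` from `b`, are durable. They do not compute the certain consequences, since `a(1)` does not entail `p(1)`. They also cannot be obtained by deleting a head atom from the disjunction, since either deletion makes an admissible database inadmissible.

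It is convenient to describe durability without reference to syntax.

**Definition 3.4.** A *selection* for $T$ assigns to every admissible database $D$ a set $F(D)$ of intensional facts about its constants, such that

1. $D\cup F(D)$ is a model of $T$, and
2. $h(F(D))\subseteq F(D')$ for every homomorphism $h:D\to D'$ between admissible databases.

A *monotone selection* need satisfy condition 2 only for injective $h$.

A monotone selection is thus any way of choosing models, computable or not, that ignores the names of constants and never withdraws a conclusion when facts are inserted.

**Lemma 3.5.** *A theory has a durable rule set, possibly infinite, iff it has a selection.*

**Proof.** Homomorphisms map derivations to derivations, so the intensional part of $P(D)$ is a selection whenever $P$ is durable. Conversely, given $F$, take the clause $\alpha\leftarrow D$, with constants replaced by variables, for every admissible $D$ and every $\alpha\in F(D)$. On an admissible $D'$ these clauses derive all of $F(D')$, and by condition 2 nothing else. □

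## 4. The method

Fix a guarded theory $T$ of size $|T|$ and width $k$. The method rests on two observations.

First, a tuple in a model can interact with new facts in only finitely many ways, which we record in its *type*. A database leaves open a set of possible types for each tuple. A larger database leaves open a smaller set.

Secondly, databases that all leave open a given nonempty set of types can be glued together without losing any type in that set. A selection must respect, on the glued database, every choice it made on the parts. Its choices can therefore be made to depend on the set of types alone.

### 4.1. Types

The *violation* of a constraint $C$ is the conjunction of its body atoms and the negations of its head atoms. For a set $Y$ of variables of $C$, let $C[Y]$ be the conjunction of those literals of the violation that contain a variable of $Y$.

**Definition 4.1.** Let $1\le l\le k$ and let $x_1,\dots,x_l$ be new variables. An *$l$-test* is a formula $\exists Y\,C[Y]\sigma$, where $C\in T$ and $\sigma$ maps the variables of $C$ outside $Y$ into $\{x_1,\dots,x_l\}$. The *type* of an $l$-tuple in a model is the set of equalities, atoms and $l$-tests in $x_1,\dots,x_l$ that are true of it. The set of types of $l$-tuples in models of $T$ is denoted by $\mathcal T_l$.

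Tuples may have repeated entries. For $\bar\imath=(i_1,\dots,i_r)\in\{1,\dots,l\}^r$ with $1\le r\le k$, write $\bar d_{\bar\imath}=(d_{i_1},\dots,d_{i_r})$. Substituting $x_{i_1},\dots,x_{i_r}$ into an $r$-test gives an $l$-test. Hence the type $\tau$ of $\bar d$ determines the type of $\bar d_{\bar\imath}$, which we denote by $\tau|\bar\imath$. For $S\subseteq\mathcal T_l$, put $S|\bar\imath=\{\tau|\bar\imath:\tau\in S\}$.

**Lemma 4.2.** *The sets $\mathcal T_1,\dots,\mathcal T_k$ can be computed in time $2^{|T|^{O(k^2)}}$.*

**Proof.** There are at most $t=|T|(k+1)^k$ $l$-tests. Given an $l$-tuple in a model, keep its entries and one witness for each test that is true of it. The induced substructure is a model with at most $k(t+1)$ elements, and the tuple has the same type in it. There are $|T|^{O(k^2)}$ possible facts about that many elements, so all such structures can be enumerated in the stated time. □

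The next lemma is the only step in the correctness proof that uses guardedness. Amalgamation lemmas of this kind go back to [6]; see also [2, 5].

**Lemma 4.3.** *Let $\bar d$ and $\bar e$ have the same type in models $M$ and $N$. Then there are a model $M'\supseteq M$ and an embedding of $N$ in $M'$ that sends $\bar e$ to $\bar d$, such that every tuple of at most $k$ elements of $M$ has the same type in $M'$ as in $M$.*

**Proof.** Rename the elements of $N$ so that $\bar e=\bar d$ and the only common elements are the entries of $\bar d$. This is possible because types record equalities. Let $M'=M\cup N$. Types also record atoms, so both $M$ and $N$ are induced substructures of $M'$.

Let $\theta$ satisfy $C[Y]$ in $M'$ and send the variables outside $Y$ into $M$. We claim that $\theta$ can be changed on $Y$ so that it satisfies $C[Y]$ in $M$.

Let $Z\subseteq Y$ be the set of variables that $\theta$ sends outside $M$. Every positive literal of $C[Z]$ becomes a fact of $N$. Every negative literal of $C[Z]$ has all its variables in a body atom, and that atom then also belongs to $C[Z]$. So $\theta$ sends all variables of $C[Z]$ into $N$ and satisfies $C[Z]$ there. The variables of $C[Z]$ outside $Z$ are sent into both $M$ and $N$, hence to entries of $\bar d$.

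For the corresponding $\sigma$, the test $\exists Z\,C[Z]\sigma$ is therefore true of $\bar d$ in $N$, and hence in $M$. Change $\theta$ on $Z$ to a witness in $M$. The literals of $C[Z]$ now hold in $M$. The other literals of $C[Y]$ are unaffected, and they hold in $M$ because it is induced. This proves the claim.

Taking for $Y$ all variables of $C$ shows that $M'$ violates no constraint. For general $Y$, the claim shows that a test true in $M'$ of a tuple from $M$ is true of it in $M$. The converse holds because $M$ is induced. □

### 4.2. The formula and the rules

**Definition 4.4.** The propositional formula $\Phi(T)$ has a variable $\langle p,S\rangle$ for each intensional predicate $p$, of arity $r$ say, and each nonempty $S\subseteq\mathcal T_r$. It has two kinds of clauses.

- **(Φ1)** $\langle p,S\rangle\Rightarrow\langle p,S'\rangle$ whenever $\emptyset\ne S'\subseteq S$.
- **(Φ2)** Let $C\in T$ have variables $\bar X=(X_1,\dots,X_l)$. Let $S\subseteq\mathcal T_l$ be a nonempty set whose members contain all extensional body atoms of $C$, with $X_i$ read as $x_i$. Then $\Phi(T)$ contains
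$$\bigwedge_{p(\bar X_{\bar\imath})}\langle p,S|\bar\imath\rangle\ \Rightarrow\ \bigvee_{q(\bar X_{\bar\jmath})}\langle q,S|\bar\jmath\rangle ,$$
where the conjunction runs over the intensional body atoms of $C$ and the disjunction over its head atoms.

The intended reading of $\langle p,S\rangle$ is: derive $p(\bar d)$ as soon as the type of $\bar d$ is known to lie in $S$.

**Definition 4.5.** Let $v$ be a truth assignment for $\Phi(T)$. The rule set $P_v$ uses a unary auxiliary predicate $dom$ and, for each $l\le k$ and $S\subseteq\mathcal T_l$, an $l$-ary auxiliary predicate $in_S$. It consists of all clauses of the following forms. Here $\bar X$ is a tuple of $l$ distinct variables, $e$ is extensional of arity $l$, and $\bar\imath$ is as in Section 4.1.

- **(R1)** $dom(X_i)\leftarrow e(\bar X)$.
- **(R2)** $in_{\mathcal T_l}(\bar X)\leftarrow dom(X_1),\dots,dom(X_l)$.
- **(R3)** $in_S(\bar X)\leftarrow e(\bar X)$, where $S=\{\tau\in\mathcal T_l:e(\bar x)\in\tau\}$.
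- **(R4)** $in_{S\cap S'}(\bar X)\leftarrow in_S(\bar X),in_{S'}(\bar X)$.
- **(R5)** $in_{S|\bar\imath}(\bar X_{\bar\imath})\leftarrow in_S(\bar X)$.
- **(R6)** $in_{S'}(\bar X)\leftarrow in_S(\bar X_{\bar\imath}),in_{\mathcal T_l}(\bar X)$, where $S'=\{\tau\in\mathcal T_l:\tau|\bar\imath\in S\}$.
- **(R7)** $p(\bar X)\leftarrow in_S(\bar X)$, whenever $v$ makes $\langle p,S\rangle$ true.

These clauses are linked and have at most $k$ variables. Clauses (R1)–(R6) perform the familiar local consistency computation [4, 10]. The choices are made by (R7).

```
procedure durable_update(T : guarded theory)
    compute the sets of types
    build the formula Φ(T)
    if Φ(T) has a satisfying assignment v
    then return P_v
    else report that no durable rule set exists
    endif
endproc
```

**Algorithm 1.** The durable update algorithm.

### 4.3. An example

Take the four constraints of Example 3.2. Let $S$ be the set of 2-types containing $parent(x_1,x_2)$, and let $S'\subseteq S$ be the nonempty set of those that also contain $female(x_1)$.

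By (Φ2), the fourth constraint forces $\langle mother,S'\rangle$, and the denial then forces $\neg\langle father,S'\rangle$. By (Φ1) we get $\neg\langle father,S\rangle$. Symmetrically, we get $\neg\langle mother,S\rangle$. But the first constraint contributes the clause $\langle father,S\rangle\vee\langle mother,S\rangle$. So the algorithm reports that there is no durable rule set.

## 5. Theoretical properties

### 5.1. Soundness and completeness

Throughout this subsection $T$ is guarded and has width $k$.

**Theorem 5.1 (Soundness).** *If $v$ satisfies $\Phi(T)$, then $P_v$ is durable. Moreover, a database is admissible iff $P_v$ derives no fact of the form $in_\emptyset(\bar d)$ from it.*

**Proof.** Let $D$ be a database and $\bar d$ a tuple of at most $k$ of its constants. By (R1), (R2) and (R4), there is a least set $S$ with $in_S(\bar d)\in P_v(D)$. Call it $S(\bar d)$. These sets have three properties.

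1. $S(\bar d)|\bar\imath=S(\bar d_{\bar\imath})$. Clause (R5) gives $\supseteq$ and clause (R6) gives $\subseteq$.
2. If $e(\bar d)\in D$, every type in $S(\bar d)$ contains $e(\bar x)$. This follows from (R3).
3. If $h$ is a homomorphism from $D$ to a model, the type of $h(\bar d)$ is in $S(\bar d)$. Indeed, by induction on derivations it is in every $S$ for which $in_S(\bar d)$ is derived.

By property 3, if $D$ is admissible then no $S(\bar d)$ is empty. It remains to show that $P_v(D)$ satisfies $T$ whenever no $S(\bar d)$ is empty.

In that case (R7) and (Φ1) give, for intensional $p$,
$$p(\bar d)\in P_v(D)\iff v\text{ makes }\langle p,S(\bar d)\rangle\text{ true}.\tag{1}$$

Suppose that substituting $\bar d$ for the variables of a constraint $C$ makes its body true in $P_v(D)$, and put $S=S(\bar d)$. By properties 1 and 2, every member of $S$ contains the extensional body atoms of $C$. So $\Phi(T)$ has a clause (Φ2) for $C$ and $S$. By property 1 and (1), $v$ makes its premises true. Hence $v$ makes one of its conclusions true, and by property 1 and (1) again, the corresponding head atom is in $P_v(D)$. □

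**Theorem 5.2 (Completeness).** *If $T$ has a selection, then $\Phi(T)$ is satisfiable. If no intensional atom of $T$ repeats a variable, a monotone selection suffices.*

**Proof.** Let $F$ be a selection. For a database $A$ and a tuple $\bar a$ of its constants, let $\mathrm{prof}(A,\bar a)$ be the set of types of $h(\bar a)$, as $h$ ranges over the homomorphisms from $A$ to models. Make $\langle p,S\rangle$ true iff it has a *witness*: an admissible $A$ and a tuple $\bar a$ with
$$p(\bar a)\in F(A)\quad\text{and}\quad S\subseteq\mathrm{prof}(A,\bar a).$$
The clauses (Φ1) hold at once.

Consider the clause (Φ2) for $C$ and $S$, and suppose its premises are true. Let $p_b(\bar X_{\bar\imath_b})$, for $b=1,\dots,m$, be the intensional body atoms of $C$. Let $(A_b,\bar a_b)$ be a witness for $\langle p_b,S|\bar\imath_b\rangle$.

Take new constants $\bar c=(c_1,\dots,c_l)$, and let $A_0$ consist of the extensional body atoms of $C$ with $\bar c$ substituted for $\bar X$. Form the disjoint union of $A_0,A_1,\dots,A_m$, and identify each $\bar a_b$ entrywise with $\bar c_{\bar\imath_b}$. Call the resulting database $B$. Each $c_i$ names a constant of $B$, because each variable of $C$ occurs in its body.

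We claim that $S\subseteq\mathrm{prof}(B,\bar c)$. Given $\tau\in S$, choose a model $M_0$ with a tuple $\bar d$ of type $\tau$. The map $\bar c\mapsto\bar d$ preserves the facts of $A_0$. For each $b\ge1$ we have $\tau|\bar\imath_b\in\mathrm{prof}(A_b,\bar a_b)$, so $A_b$ has a homomorphism to a model $N_b$ that sends $\bar a_b$ to a tuple of type $\tau|\bar\imath_b$.

For $b=1,\dots,m$ in turn, use Lemma 4.3 to amalgamate $M_{b-1}$ with $N_b$ over $\bar d_{\bar\imath_b}$, obtaining $M_b$. The type of $\bar d$ remains $\tau$ throughout. The resulting maps from $A_0,\dots,A_m$ to $M_m$ agree on identified constants. They therefore define a homomorphism from $B$ to $M_m$ that sends $\bar c$ to $\bar d$. This proves the claim.

Since $S\ne\emptyset$, Lemma 2.5 shows that $B$ is admissible. Each $A_b$ maps homomorphically to $B$, so $p_b(\bar c_{\bar\imath_b})\in F(B)$. The body of $C$ thus holds at $\bar c$ in the model $B\cup F(B)$, and some head atom $q(\bar c_{\bar\jmath})$ lies in $F(B)$. By the claim, $S|\bar\jmath\subseteq\mathrm{prof}(B,\bar c_{\bar\jmath})$. So $(B,\bar c_{\bar\jmath})$ is a witness for $\langle q,S|\bar\jmath\rangle$, and the clause holds.

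For the second statement, admit only witnesses in which $\bar a$ has distinct entries. As each $\bar\imath_b$ also has distinct entries, the construction of $B$ identifies no two of the $c_i$ and no two constants of the same $A_b$. So the maps $A_b\to B$ are injective, $\bar c_{\bar\jmath}$ has distinct entries, and the same argument applies. □

**Corollary 5.3.** *For a guarded theory $T$ of width $k$, the following are equivalent:*

1. *$T$ has a durable rule set, possibly infinite;*
2. *$T$ has a finite durable set of linked clauses with at most $k$ variables each;*
3. *$\Phi(T)$ is satisfiable.*

*When they hold, inadmissibility for $T$ is definable in Datalog with $k$ variables, and hence decidable in polynomial time. If no intensional atom of $T$ repeats a variable, they are also equivalent to the existence of a monotone selection.*

**Proof.** Combine Lemma 3.5 with Theorems 5.1 and 5.2. □

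### 5.2. Complexity

**Theorem 5.4.** *Deciding whether a guarded theory has a durable rule set is 3NEXPTIME-complete. For guarded theories of width at most $k$, with $k\ge2$ fixed, it is 2NEXPTIME-complete.*

By Lemma 4.2, $\Phi(T)$ can be written down in time $2^{2^{|T|^{O(k^2)}}}$. This is triply exponential in general and doubly exponential for fixed $k$. Guessing an assignment gives both upper bounds.

For the lower bounds we use square tiling. An instance consists of a finite set $\Theta$ of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and a number $n\ge1$ in unary. The question is whether the $W\times W$ square can be tiled compatibly with $t_0$ at the origin. By the standard encoding of computations as tilings [18], this is 2NEXPTIME-hard for $W=2^{2^n}$ and 3NEXPTIME-hard for $W=2^{2^{2^n}}$.

Put $N=n$ in the first case and $N=2^n$ in the second, and let $L=2^N$, so that $W=2^L$. Identify a cell with the word of length $L$ over $\Sigma=\{0,1\}^2$ that lists the binary digits of its two coordinates. Define relations $R_r$ on cells and $\Theta_r$ on tiles as follows.

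| $r$ | $R_r$ | $\Theta_r$ |
|---|---|---|
| 1 | equality | equality |
| 2 | right neighbour | horizontal compatibility |
| 3 | upper neighbour | vertical compatibility |
| 4 | both cells are the origin | both tiles are $t_0$ |

A tiling is a map $g$ from cells to tiles with $(g(w),g(w'))\in\Theta_r$ whenever $(w,w')\in R_r$. Each $R_r$ is recognized by a fixed finite automaton that reads the two words in parallel, from the last letter to the first.

We build a theory $T_N$ in which a path spells two cells, on two *tracks*, and the rules must choose a tile for each. Incompatible tiles are excused if the database carries conflicting letters at some position. A *probe*, which can be inserted later, refutes any excuse that names a position without a conflict.

The extensional predicates are `first`, `next`, `probe`, and `let[j,a]` for $j\in\{1,2\}$ and $a\in\Sigma$. Bracketed indices are part of the predicate name. Below, $i$ and $i+1$ range over $0,\dots,N-1$, and $b,c$ range over $\{0,1\}$. The Horn part of $T_N$ is:

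```
(H1) first(X) → node[0](X)
     next(X,Y) → node[0](X)
     next(X,Y) → node[0](Y)
     node[i](X) → node[i+1](X)

(H2) first(X), node[i](X) → bit[i,0](X)
     bit[0,b](X) → carry[0,1](X)
     carry[i,c](X), bit[i,b](X) → carry[i+1,b∧c](X)
     carry[i,c](X), bit[i,b](X), next(X,Y), node[i](Y) → bit[i,b⊕c](Y)
     carry[N-1,1](X), bit[N-1,1](X) → last(X)

(H3) bit[i,0](X), bit[i,1](X) →
     last(X), next(X,Y) →

(H4) probe(X), bit[i,b](X) → ask[i,b](X)
     ask[0,b](X), bit[0,b](X) → eq[0](X)
     eq[i](X), ask[i+1,b](X), bit[i+1,b](X) → eq[i+1](X)
     eq[N-1](X), let[j,a](X) → seen[j,a](X)

(H5) ask[i,b](X), next(X,Y), node[i](Y) → ask[i,b](Y)
     seen[j,a](X), next(X,Y) → seen[j,a](Y)
     and both of these with next(Y,X) in place of next(X,Y)

(H6) seen[j,a](X), seen[j,a'](X) →                (a ≠ a')
```

A further group (H7) of definite constraints runs finite automata backwards along `next`, starting where `last` holds. It has a unary predicate for each state and two-variable constraints for each transition. It derives `word[j](u)` iff some `next`-walk from $u$ to a constant satisfying `last` spells a word on track $j$. It derives `rel[r](u)` iff some such walk spells, on its two tracks, a pair of words accepted by the automaton for $R_r$.

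The remaining constraints are as follows, where $\Theta=\{t_0,\dots,t_z\}$.

```
(C1) first(X), word[j](X) → tile[j,t_0](X), ..., tile[j,t_z](X)
(C2) first(X), rel[r](X), tile[1,t](X), tile[2,t'](X) → excuse(X)
                                             for (t,t') not in Θ_r
(C3) excuse(X), next(X,Y) → flag(X), excuse(Y)
(C4) excuse(X), last(X) → flag(X)
(C5) flag(X), probe(X) →
```

The theory $T_N$ is guarded and has width 2.

**Lemma 5.5.** *$T_N$ has a selection iff the square has a tiling.*

**Proof.** Let $H(D)$ be the set of facts derived from $D$ by the definite constraints in (H1)–(H7). Every model extending $D$ contains $H(D)$. So if $D$ is admissible, $D\cup H(D)$ satisfies the denials (H3) and (H6).

*From a tiling $g$ to a selection.* Let $D$ be admissible. Say that $u$ has *position* $m$ if a `next`-walk of length $m$ leads to $u$ from a constant satisfying `first`. By induction on $m<L$, (H2) derives the binary digits of $m$ at every constant with position $m$, and derives `last` there if $m=L-1$. By (H3), all positions are below $L$ and no constant has two of them. Constants without a position receive no `bit` facts. Hence `last` is derived exactly at position $L-1$, and every walk from `first` to `last` visits exactly $L$ constants.

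Consider the connected components of the undirected `next`-graph. Call $m$ *disputed* in a component if two different letters occur on the same track at its constants of position $m$.

Suppose `probe(u)` holds and $u$ has position $m$. Then (H4) and (H5) spread the digits of $m$ through the component of $u$, derive `eq[N-1]` at all its constants of position $m$, and spread their letters through the component. By (H6), $m$ is not disputed there.

Let $F(D)$ consist of $H(D)$ and the following facts:

- `tile[j,t](u)`, if `first(u)` holds and some walk from $u$ to `last` spells on track $j$ a cell $w$ with $g(w)=t$;
- `flag(u)`, if $u$ has a position that is disputed in its component;
- `excuse(u)`, if $u$ has a position $m$ and some $m'\ge m$ is disputed in its component.

Homomorphisms preserve walks, positions, letters and connectedness, so they preserve all these facts.

The Horn part and (C1) clearly hold. Constraints (C3) and (C4) hold by the definition of `excuse`, and (C5) holds by what we showed about probes. For (C2), suppose its body holds at $u$. If no position were disputed in the component of $u$, all walks from $u$ to `last` that spell a cell on track $j$ would spell the same cell $w_j$. Then $t=g(w_1)$, $t'=g(w_2)$ and $(w_1,w_2)\in R_r$, contradicting $(t,t')\notin\Theta_r$. So some position is disputed, and `excuse(u)` holds.

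*From a selection $F$ to a tiling.* Let $D^j_w$ consist of a `next`-path $u_0,\dots,u_{L-1}$, the fact `first(`$u_0$`)`, and the letters of $w$ on track $j$. Put $D_{w,w'}=D^1_w\cup D^2_{w'}$.

For each $m<L$, let $E_m$ be $D_{w,w'}$ with a probe added at $u_m$. We show that $E_m$ is admissible. In $H(E_m)$, each $u_i$ carries exactly the digits of $i$, `eq[N-1]` holds only at $u_m$, and one letter is seen on each track. So (H3) and (H6) hold. Choose $m'\ne m$ with $m'<L$. Adding all `tile` facts at $u_0$, `excuse` at $u_0,\dots,u_{m'}$, and `flag` at $u_{m'}$ gives a model.

By Lemma 2.5, $D_{w,w'}$, $D^1_w$ and $D^2_{w'}$ are admissible too. Since $F(D_{w,w'})\subseteq F(E_m)$, constraint (C5) shows that $F(D_{w,w'})$ does not flag $u_m$. This holds for every $m$. By (C3) and (C4), `excuse` does not hold at $u_0$ in $F(D_{w,w'})$.

By (C1), we can choose a tile $g_j(w)$ such that $F(D^j_w)$ assigns it to $u_0$ on track $j$. Then $F(D_{w,w'})$ assigns both $g_1(w)$ and $g_2(w')$ to $u_0$. By (C2), $(w,w')\in R_r$ implies $(g_1(w),g_2(w'))\in\Theta_r$. The case $r=1$ gives $g_1=g_2$, so this map is a tiling. □

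For $N=n$, the theory $T_N$ can be built in polynomial time. With Lemma 3.5, this proves 2NEXPTIME-hardness at width 2. For $N=2^n$ we move the index $i$ into the arguments, a standard device in lower bounds for Datalog [8].

**Lemma 5.6.** *For $N=2^n$, one can construct in polynomial time a guarded theory $T'$ that has a selection iff $T_N$ has one.*

**Proof.** Give every atom two further arguments $Z,O$, standing for zero and one, which are the same throughout a constraint. Replace the index $i$ by $n$ further arguments, as follows.

- The fixed indices $0$ and $N-1$ become $(Z,\dots,Z)$ and $(O,\dots,O)$.
- In a schema that mentions $i$ but not $i+1$, the index $i$ becomes $(V_1,\dots,V_n)$.
- A schema that mentions both becomes $n$ constraints. In the $s$-th, $i$ becomes $(V_1,\dots,V_{s-1},Z,O,\dots,O)$ and $i+1$ becomes $(V_1,\dots,V_{s-1},O,Z,\dots,Z)$.

For every extensional predicate, add a denial forbidding its two new arguments to be equal. The resulting theory $T'$ has polynomial size. It is guarded: each head atom on $X$ with index variables is guarded by an indexed body atom on $X$, each one on $Y$ by `node[i](Y)`, and the other head atoms as before.

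For constants $z\ne o$, the *$(z,o)$-slice* of a set of facts consists of those facts whose new arguments are $z,o$ and whose index arguments, if any, lie in $\{z,o\}$. We read it as a set of facts for $T_N$.

Each instance of a constraint of $T_N$ is encoded by an instance of a constraint of $T'$. So every slice of a model of $T'$ is a model of $T_N$. Conversely, encode one model of $T_N$ for each pair $z\ne o$ and take the union. This is a model of $T'$. Indeed, each $V_s$ occurs in an indexed body atom, so an instance with true body encodes an instance of $T_N$ within one slice. Thus a database is admissible for $T'$ iff no fact has equal new arguments and all its slices are admissible for $T_N$.

A homomorphism $h$ between admissible databases maps each nonempty $(z,o)$-slice to the $(h(z),h(o))$-slice. Here $h(z)\ne h(o)$, so $h$ respects the encoding of indices. Applying a selection for $T_N$ slice by slice therefore gives a selection for $T'$.

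Conversely, let $F'$ be a selection for $T'$. Encode an admissible database $D$ for $T_N$ using two new constants $z,o$, apply $F'$, and restrict the $(z,o)$-slice of the result to the constants of $D$. Homomorphisms extend to the encodings, so this is a selection for $T_N$. □

Lemmas 3.5, 5.5 and 5.6 give 3NEXPTIME-hardness, which completes the proof of Theorem 5.4.

### 5.3. Unguarded theories

**Theorem 5.7.** *Deciding whether a theory has a finite durable rule set is $\Sigma^0_2$-complete. Hardness holds for theories of width 4 that have only one constraint with more than one head atom and that have an infinite durable rule set.*

**Proof.** For finite $P$ and given $D$, we can decide whether $D$ is admissible and whether $P(D)$ satisfies $T$. So the problem is in $\Sigma^0_2$.

For hardness we reduce from the $\Sigma^0_2$-complete problem of whether the $e$-th recursively enumerable set $W_e$ is finite [17]. The extensional predicates are `zero`, `next` and `mark`. For $l\ge m$, let $D_{m,l}$ be a `next`-path $u_0,\dots,u_l$ with `zero` at $u_0$ and `mark` at $u_m$. Let $P_0,P_1,\dots$ effectively enumerate all finite rule sets over a fixed countable supply of predicates.

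Given $e$, consider the following procedure. On input $m$, it waits until $W_e$ has more than $m$ elements. It then rejects if $P_m(D_{m,m})$ contains $yes(u_m)$, and accepts otherwise. Implement it by a deterministic three-counter machine that receives $m$ in its first counter [14].

The theory has a ternary predicate `c[s]` for each state $s$, and these constraints:

```
(U1) zero(X) → reach(X)
     reach(X), next(X,Y) → reach(Y)
     zero(X), reach(U), next(U,Y) → less(X,Y)
     less(X,Y), next(X,X'), next(Y,Y') → less(X',Y')

(U2) less(X,X) →
     less(X,Y), mark(X), mark(Y) →

(U3) mark(X), reach(X), zero(Y) → c[start](X,Y,Y)
     c[s](X,Y,Z), next(X,X') → c[s'](X',Y,Z)               (increment)
     c[s](X,Y,Z), next(X',X), reach(X') → c[s'](X',Y,Z)    (decrement)
     c[s](X,Y,Z), zero(X) → c[s'](X,Y,Z)                   (zero test)

(U4) c[accept](X,Y,Z), mark(U), reach(U) → yes(U)
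     c[reject](X,Y,Z), mark(U), reach(U) → no(U)
     mark(X), reach(X) → yes(X), no(X)
     yes(X), no(X) →
```

Group (U3) has one constraint for each transition of the machine. Those for the first counter are shown, and the others are analogous.

Say that $u$ has *depth* $m$ if a `next`-walk of length $m$ leads to it from a constant satisfying `zero`. Group (U1) derives `less(u,u')` iff $u$ and $u'$ have depths $m<m'$. Call a database *graded* if no constant has two depths and all marked constants that have a depth have the same one. By (U2), every admissible database is graded.

In a graded database whose marked depth is $m$, induction on derivations shows that each fact derived by (U3) describes, through the depths of its arguments, a configuration that the machine reaches on input $m$. If no marked constant has a depth, (U3) derives nothing.

Let $P$ consist of (U1) and (U3), read as rules, together with the following clause for each $m$:
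$$\nu_m(X_m)\leftarrow zero(X_0),next(X_0,X_1),\dots,next(X_{m-1},X_m),mark(X_m).$$
Here $\nu_m$ is `no` if the machine rejects $m$, and `yes` otherwise. On a graded database, each marked constant with a depth receives exactly one verdict, and it agrees with the machine whenever the machine halts. So $P$ yields a model. Hence the admissible databases are exactly the graded ones, and $P$ is an infinite durable rule set.

Suppose $W_e$ has exactly $K$ elements. Then the machine halts on no input $m\ge K$. The clauses for all $m\ge K$ can be replaced by the one for $K$, with $reach(X_0)$ in place of $zero(X_0)$. This gives a finite durable rule set.

Suppose $W_e$ is infinite and $P_m$ is durable. The machine halts on $m$. Choose $l\ge m$ at least as large as every counter value in that run. Then every model extending $D_{m,l}$ contains the machine's verdict at $u_m$. By (U4), $P_m(D_{m,m})$ contains exactly one verdict at $u_m$, and the machine was designed to give the opposite one. Since $P_m(D_{m,m})\subseteq P_m(D_{m,l})$, the latter contains both verdicts. This contradicts durability. □

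## 6. Discussion

The algorithm of [9] seeks the interpretation that the user intends, and it consults an oracle to find it. Algorithm 1 uses no oracle and finds some interpretation that the constraints permit. Its negative answer is informative for both purposes. If $\Phi(T)$ is unsatisfiable, then whatever definite rules are learned, some admissible database will force a further repair.

When the intensional predicates are unary, Corollary 5.3 says more. Any name-independent way of choosing models that never retracts a conclusion can be replaced by a Datalog program. For higher arities, the condition on repeated variables cannot be omitted. Consider the following theory, in which `e` and `bad` are extensional:

```
e(X,Y) → p(X,Y), r(X)        p(X,X) →        r(X), bad(X) →
```

Deriving $p(a,b)$ from $e(a,b)$ when $a\ne b$, and $r(a)$ from $e(a,a)$, is a monotone selection. There is no selection. The database $\{e(a,b)\}$ maps to $\{e(a,a)\}$, which excludes $p(a,b)$, and to $\{e(a,b),bad(a)\}$, which excludes $r(a)$.

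Three questions remain open. We do not know whether the guarded problem stays decidable when auxiliary predicates are forbidden. We have not treated constraints with extensional head atoms, for which Lemma 2.5 fails. For unary intensional predicates and unbounded width, Theorem 5.4 places the problem only between 2NEXPTIME and 3NEXPTIME.

## 7. Related work

Guarded theories are the first-order parts of sentences of guarded monotone SNP, introduced by Bienvenu, ten Cate, Lutz and Wolter [3]. Such a sentence defines the class of admissible databases. For unary intensional predicates one obtains essentially the logic MMSNP of Feder and Vardi [10].

The closest results concern the definability of that class. For MMSNP, first-order rewritability is 2NEXPTIME-complete [11], and so is Datalog rewritability [15]. Barsukov, Pinsker and Rydval [2] proved that containment and first-order rewritability are 2NEXPTIME-complete for all of guarded monotone SNP. Durability is a different property. It implies Datalog rewritability by Corollary 5.3, but Example 3.2 shows that it does not follow even from first-order rewritability. By Theorem 5.4, it is also one exponential harder to decide than the problems of [2].

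Several of our tools are borrowed. Types that record pieces of forbidden patterns come from Cherlin, Shelah and Shi [6], and the guarded case is treated in [2, 5]. Clauses (R1)–(R6) are a version of the canonical Datalog programs of [4, 10, 11]. Choosing a value as a function of the set of remaining values is the idea behind the characterization of width-one constraint satisfaction problems [7, 10]. What is added here is the formula $\Phi(T)$, the proof that it captures all selections, and the lower bounds.

Selman and Kautz [16] approximate a propositional theory by deleting head atoms from its clauses. Example 3.3 shows that such deletions do not produce all durable solutions. Krogmeier and Madhusudan [13] decide the existence of Datalog programs with boundedly many variables and predicates that fit finitely many examples. Our specification ranges over all admissible databases, and the bound on variables is a conclusion.

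Finally, monotone queries are those that can be computed without coordination [1]. Hellerstein [12] extends this criterion to specifications with several permitted outputs, by requiring, among other things, that every permitted output can be extended as the input grows. A selection requires only one coherent way of choosing outputs. Example 3.3 has a selection but fails his requirement.

## 8. Conclusion

We asked when the assertion of rules can settle a set of integrity constraints permanently. For guarded constraints without functors or constants and with intensional heads, and with auxiliary predicates allowed, this is possible exactly when a computable propositional formula is satisfiable. A finite program of the same width then suffices. The decision problem is 3NEXPTIME-complete, and 2NEXPTIME-complete at each fixed width of at least two. Without guards, finite and infinite rule sets differ in power, and the existence of a finite one is $\Sigma^0_2$-complete.
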